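# Word-Level Hash Functions Have Poisson Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing-based model counters split the solutions of a formula into random cells. The word-level hash functions of Chakraborty, Meel, Mistry and Vardi are pairwise independent but, unlike XOR-based functions, not 3-wise independent. We show that their cells are nevertheless far more random. For every formula, the size of a small cell is Poisson distributed, up to an error polynomially small in the number of solutions. Cell sizes obey Chernoff bounds, and the largest cell has optimal size except with polynomially small probability. All three statements are false for XOR-based hashing. They also hold for a single subset-sum congruence with any modulus. As applications, we obtain an almost-uniform sampler whose cost in solver calls does not depend on the tolerance, and we show that an assumption in the analysis of SMTApproxMC cannot be removed.

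## Introduction

An approximate model counter conjoins a formula with a random hash constraint and enumerates the solutions that survive. Its accuracy depends on the distribution of their number. Since the constraint must be easy for a solver, it is usually linear. Its analysis then rests on pairwise independence and Chebyshev's inequality, and for XOR constraints this loses little.

Chakraborty, Meel, Mistry and Vardi (2016) introduced a family $\mathcal H_{SMT}$ for formulas over fixed-width words. It cuts each word into slices and takes linear combinations of the slices modulo primes. They proved that the family is pairwise independent. It is not 3-wise independent: three assignments that differ only in one word, with values $0,1,2$, have linearly related hash values. We ask how the size of a cell of $\mathcal H_{SMT}$ is actually distributed.

Our main contribution is the answer: as for a fully random function, whatever the formula. The reason is a side effect of slicing. A slice of width $w\ge2$ takes $2^w$ values, so it misses some residue modulo its prime. We show that this makes linear dependencies rare in *every* set of assignments, and a random linear map is fully random on affinely independent points.

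The same argument applies when XOR is replaced by addition modulo any integer $M$, including ordinary wrap-around addition. That family has the seed length of XOR-based hashing, and our constants for it are absolute.

Our results are asymptotic. The constants are large, especially for wide slices, and we report no experiments.

## Preliminaries

Let $F$ be a satisfiable formula over $n$ words of width $k=2^q$, where $q\ge1$. Let $R_F\subseteq\{0,1\}^{nk}$ be its set of models, and let $N=|R_F|$.

For $0\le j<q$, let $x^{(j)}$ be the vector of slices of width $k/2^j$ of an assignment $x$. Let $p_j$ be the least prime that is at least $2^{k/2^j}$. For $C=(c_0,\dots,c_{q-1})\neq0$, a random $h\in\mathcal H_{SMT}(n,k,C)$ has, for each $j$, $c_j$ components
$$\Big(b+\sum_i a_i\,x^{(j)}_i\Big)\bmod p_j ,$$
with all coefficients uniform and independent. It has $M=\prod_jp_j^{c_j}$ cells. These slices have at least two bits, so $p_j>2^{k/2^j}$. One-bit slices modulo 2 give the family $\mathcal H_{xor}$, which we keep separate.

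For an integer $M\ge2$, a random $h\in\mathcal H_{sum}(M)$ is
$$h(x)=\Big(b+\sum_i a_i\,\mathrm{bit}_i(x)\Big)\bmod M,$$
with $b$ and the $a_i$ uniform and independent in $\mathbb Z_M$.

For a fixed value $\alpha$, the *cell* is $Y=R_F\cap h^{-1}(\alpha)$. Its distribution does not depend on $\alpha$. We write $Z=|Y|$ and $\mu=\mathsf E[Z]=N/M$, and $\Pi$ denotes a Poisson variable of mean $\mu$.

For $\mathcal H_{SMT}$, let $P$ be the sum of the primes $p_j$ with $c_j>0$, so that $P\ge5$. For $\mathcal H_{sum}$, let $P=3$. In both cases put
$$\eta=\frac1{3P^2\ln(8P)}.$$
This exponent does not depend on $F$, on $n$, or on the number of constraints.

## Related Work

**Counting and sampling.** Bit-level counters (Chakraborty, Meel and Vardi 2013) and word-level counters (Chakraborty et al. 2016; Shaw and Meel 2025) obtain high confidence by taking a median over many hash functions. Bellare, Goldreich and Petrank (2000) obtain strong concentration from one function, but it is a polynomial of high degree. The XOR-based sampler of Delannoy and Meel (2022) makes $O(1/\varepsilon)$ solver calls for tolerance $\varepsilon$, besides those that estimate the count.

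**Linear hashing.** Answering a question of Alon et al. (1999), Jaber, Kumar and Zuckerman (2025) proved that XOR-based hashing has expected maximum load $O(\log M/\log\log M)$ when $N=M$. They showed that $r$ times this load has probability $O(1/r^2)$. Bshouty (2026) refined the bound on the expectation. Dhar and Dvir (2022) and Lund (2026) showed that heavily loaded cells are balanced. The unsliced function $((ax+b)\bmod p)\bmod M$ does not have optimal maximum load (Bakshi et al. 2026). Simple tabulation satisfies Chernoff bounds (Pătraşcu and Thorup 2012), but with constants that depend on the number of characters, so it needs large tables.

**Poisson laws.** The family $\mathcal H_{sum}$ is the subset-sum hash of Impagliazzo and Naor (1996). Poisson limits for random subset sums are known for the full cube (Borgs et al. 2009). We know of no such law for arbitrary sets of keys. The closest analogue is the Poisson law for random lattices in high dimension (Rogers 1956). Our sieve over independent tuples is in the spirit of Schmidt (1958).

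**Techniques.** Guruswami, Håstad and Kopparty (2011) used chains of coefficient vectors to show that random points of a Hamming ball span few other points of it. Doron et al. (2025) extended this to product sets over prime fields. Lemma 5 adapts their chain argument to arbitrary subsets of a product set. Power savings for the additive energy of subsets of integer cubes are due to Kane and Tao (2017) and de Dios Pont et al. (2023). Lemma 2 is a modular, high-moment inequality of this kind. Its proof uses the standard passage between convolution and entropy inequalities (Carlen and Cordero-Erausquin 2009).

## Cells of Word-level Hash Functions

The following results hold for every $F$. All proofs are in the Appendix. Define
$$\mathcal E=\begin{cases}2e^{3P\mu}N^{-\eta}&\text{for }\mathcal H_{SMT},\\[2pt] 2e^{9\mu}N^{-\eta}+3e^{98\mu^2}(\log_2M)/N&\text{for }\mathcal H_{sum}.\end{cases}$$

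**Theorem 1.** *For both families, the total variation distance between $Z$ and $\Pi$ is at most $\mathcal E$. For $\mathcal H_{sum}$, moreover, every $y\in R_F$ satisfies*
$$\big|N\Pr[Y=\{y\}]-\mu e^{-\mu}\big|\le\mathcal E .$$

For $\mathcal H_{SMT}$, the error stays polynomially small for $\mu$ up to a constant times $\log N$. Larger cells still have Gaussian tails.

**Theorem 2.** *For $\mathcal H_{SMT}$ and every even integer $\ell$ with $2\le\ell\le\mu$,*
$$\Pr\big[|Z-\mu|\ge\sqrt{\ell\mu}\big]\le2e^{-\ell/4}+(2P\mu/\ell)^{3\ell}N^{-\eta}.$$
*The same holds for $\mathcal H_{sum}$ with the factor $2P$ replaced by $6+6\sqrt\ell$.*

We can also control all cells at once. Let $Z_{\max}$ be the size of the largest cell, and let $\Lambda=\ln M/\ln\ln M$.

**Theorem 3.** *Fix $P$, $\mu_0\ge1$ and $\gamma>0$. For both families, if $1\le\mu\le\mu_0$ and $M$ is large enough in terms of these constants, then:*

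*(a) $\Pr[Z_{\max}\ge t]\le M\mu^t/t!+M^{-\eta/3}$ for every integer $t\ge1$.*

*(b) $\Pr[Z_{\max}\ge B\Lambda]\le M^{-\gamma}$, where $B$ depends only on $P$ and $\gamma$.*

The first term in (a) is the usual union bound for a fully random function. In particular, $Z_{\max}\le(1+o(1))\Lambda$ with probability $1-o(1)$.

**Comparison with XOR.** Standard examples show that all three theorems fail for $\mathcal H_{xor}$. Let $R_F$ be a subcube of dimension $d$, and use $m\le d$ constraints, restricted to its free variables.

- The size $Z$ is always zero or a power of two.
- The rows are dependent with probability at least $2^{m-1-d}$. Hence $\Pr[Z=0]\ge1/(4\mu)$, however large $N$ is.
- Let $d=m$ and $j=\lfloor\sqrt m\rfloor$. With probability $2^{-j^2}\ge1/M$, the last $j$ columns lie in a chosen $(m-j)$-dimensional space containing the others. Then $Z_{\max}\ge2^j$.

A few word-level constraints suffice to give XOR-based hashing a Poisson law.

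**Corollary 1.** *Conjoin a constraint from any pairwise independent family with $M_0$ cells and an independent constraint from $\mathcal H_{SMT}$ with $M$ cells. If $\mu=N/(M_0M)\ge1$, the size of the resulting cell is within $e^{5P\mu}M^{-\eta}$ of $\Pi$ in total variation.*

A polynomially small error term is unavoidable in Theorem 2. If $F$ is true and all constraints are modulo 5, then with probability $N^{-O(1)}$ the first constraint has zero coefficients and is unsatisfiable.

## Algorithms

As in Chakraborty et al. (2016), $\mathsf{BoundedSMT}(\varphi,\mathrm{pivot})$ returns all models of $\varphi$ if there are at most $\mathrm{pivot}$ of them, and $\mathrm{pivot}+1$ models otherwise. It makes at most $\mathrm{pivot}+1$ solver calls. We assume that an integer $\tilde N\in[N/2,2N]$ has been computed beforehand by any approximate counter.

Our error terms decrease with $N$, and we can increase $N$ at will. Let $F_m$ be $F$ together with $m$ new unconstrained bits, so that $F_m$ has $2^mN$ models. We round $m$ up to a whole number of words.

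**Algorithm 1: $\mathsf{SumSample}(F,\tilde N,m)$**

1. Choose $h$ at random from $\mathcal H_{sum}(2^m\tilde N)$, on the variables of $F_m$.
2. Set $Y\gets\mathsf{BoundedSMT}(F_m\wedge(h=0),1)$.
3. If $|Y|\ne1$, go to step 1.
4. Return the element of $Y$, without the new bits.

**Theorem 4.** *For $0<\varepsilon\le1$ and a suitable $m=O(\log(2/\varepsilon))$, $\mathsf{SumSample}$ returns each model with probability between $\frac1{(1+\varepsilon)N}$ and $\frac{1+\varepsilon}N$. It makes at most 8 solver calls in expectation.*

Similarly, refining the count needs no median.

**Theorem 5.** *Let $0<\varepsilon,\delta\le1$. For a suitable $m=O(\log(2/\varepsilon)\log(2/\delta))$, one cell of one function from $\mathcal H_{SMT}$, applied to $F_m$, determines $N$ within a factor $1+\varepsilon$ with probability at least $1-\delta$. A pivot of $O(\varepsilon^{-2}\log(2/\delta))$ suffices.*

The guarantee for $\mathsf{SMTApproxMC}$ in Chakraborty et al. (2016) assumes that some iteration has expected cell size $\mathrm{pivot}/2$. The analysis without this assumption was left open. Theorem 1 shows that the guarantee then fails.

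**Theorem 6.** *For $k=32$ and $\varepsilon=0.1$, there is a formula $F$ for which $\mathsf{SMTApproxMC}(F,\varepsilon,\delta,k)$ returns less than $N/(1+\varepsilon)$ with probability tending to 1 as $\delta\to0$.*

## Conclusions and Future Work

Word-level hash functions were designed to suit SMT solvers. We have shown that they also have a statistical advantage over XOR-based functions: their cell sizes behave like those of a random function.

Two quantitative questions remain. Our exponent $\eta$ is too small to give useful guarantees on practical instances, and we do not know its best value. We also do not know whether the factor $e^{3P\mu}$ in Theorem 1 can be replaced by a polynomial in $\mu$.

## Appendix: Detailed Proofs

### Sets that Miss a Residue

Entropies use natural logarithms. For a prime $p$ and $0<\beta\le1$, put $s(p,\beta)=2+p^2\ln(4p/\beta)$.

**Lemma 1.** *Let $U,V$ be jointly distributed in $\mathbb Z_p$, where $U$ omits some value. Let $W=V-U$ and $s\ge s(p,\beta)$. Then*
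$$sH(U,V)\le(s-1)H(W)+\tfrac{s+\beta}2\big(H(U)+H(V)\big).\tag1$$

*Proof.* Put $I=I(W;U)+I(W;V)=2H(W)+H(U)+H(V)-2H(U,V)$. Then (1) is equivalent to
$$H(W)\le\tfrac s2I+\tfrac\beta2\big(H(U)+H(V)\big).$$
Let $\theta=1-\max_w\Pr[W=w]$. We may assume $\theta>0$.

Define unit vectors $f_w(v)=\sqrt{\Pr[U+w=v]}$ and $g(v)=\sqrt{\Pr[V=v]}$. If $\nu_w$ is the law of $V$ given $W=w$, Jensen's inequality gives
$$I=\mathsf E\big[\mathrm{KL}(\nu_W\|f_W^2)+\mathrm{KL}(\nu_W\|g^2)\big]\ge\mathsf E\big[-2\ln\langle f_W,g\rangle\big].\tag2$$
We derive two bounds from (2).

First, let $w\ne w'$. Steps of size $w-w'$ traverse all of $\mathbb Z_p$, and $f_0$ takes both the value $0$ and a value at least $p^{-1/2}$. Hence $\|f_w-f_{w'}\|_1\ge2p^{-1/2}$, and so $\|f_w-f_{w'}\|_2^2\ge4/p^2$. Let $W'$ be an independent copy of $W$. Since $-2\ln z\ge2-2z$ and $\Pr[W\ne W']\ge\theta$,
$$I\ge\mathsf E\|f_W-g\|_2^2\ge\tfrac12\mathsf E\|f_W-f_{W'}\|_2^2\ge2\theta/p^2.\tag3$$

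Second, let $u_0,v_0$ be most likely values of $U,V$, and put $\sigma=\Pr[U\ne u_0]+\Pr[V\ne v_0]$. Then $0<\sigma\le H(U)+H(V)$. For $w\ne v_0-u_0$, separating the term $v=v_0$ and applying Cauchy–Schwarz to the rest gives
$$\langle f_w,g\rangle\le\sqrt{\Pr[U\ne u_0]}+\sqrt{\Pr[V\ne v_0]}\le\sqrt{2\sigma}.$$
Such $w$ have total probability at least $\theta$, and all terms in (2) are nonnegative. Thus
$$I\ge\theta\ln\tfrac1{2\sigma},\tag4$$
which is trivial if $2\sigma>1$.

Fano's inequality now gives
$$H(W)\le\theta\ln\frac{ep}\theta=\theta\ln\frac1{2\sigma}+\theta\ln\frac{e\beta\sigma}{2\theta}+\theta\ln\frac{4p}\beta .$$
The first term is at most $I$ by (4). The second is at most $\beta\sigma/2$, since $\ln(ez)\le z$. The third is at most $\frac{p^2}2I\ln(4p/\beta)$ by (3). ∎

**Lemma 2.** *Let $A\subsetneq\mathbb Z_p$, let $S\subseteq A^L$ have $N$ elements, and let $a\in\mathbb Z_p\setminus\{0\}$. Put $\rho_a(z)=\Pr_{x\in S}[z+ax\in S]$. For $s\ge s(p,\beta)$,*
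$$\sum_{z\in\mathbb Z_p^L}\rho_a(z)^s\le N^\beta.$$

*Proof.* Inequality (1) also holds for random vectors $U\in(aA)^L$ and $V\in\mathbb Z_p^L$. To see this, apply it to each coordinate, conditioned on the earlier coordinates of both $U$ and $V$, and sum. The left sides add up to $sH(U,V)$. Removing conditioning can only increase the right side.

Let $T=\sum_z(N\rho_a(z))^s$. Choose $W=z$ with probability $(N\rho_a(z))^s/T$. Then choose $x$ uniformly among the elements of $S$ with $z+ax\in S$, and put $U=ax$ and $V=z+ax$. By construction and (1),
$$\ln T=H(W)+sH(U\mid W)=sH(U,V)-(s-1)H(W)\le(s+\beta)\ln N.\qquad∎$$

### Free Tuples

A *level* is a way to view assignments as vectors over a prime field. For $\mathcal H_{SMT}$, the levels are the maps $x\mapsto x^{(j)}\bmod p_j$ with $c_j>0$. For $\mathcal H_{sum}$, there is one level, which reads the bits modulo 3, whatever $M$ is. Lemma 2 applies to $R_F$ at every level, and the primes of the levels sum to $P$.

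A tuple $\mathbf x=(x_1,\dots,x_d)$ of models is *free* if it is affinely independent at every level. Its *closure* $\langle\mathbf x\rangle$ is the set of models that lie in its affine hull at some level. The tuple is *closed* if $\langle\mathbf x\rangle=\{x_1,\dots,x_d\}$. For free $\mathbf x$, the tuple $(\mathbf x,y)$ is free exactly when $y\notin\langle\mathbf x\rangle$.

A *random tuple* is uniform in $R_F^d$. We write $v\cdot\mathbf x=\sum_iv_ix_i$.

**Lemma 3.** *A random $d$-tuple is non-free with probability at most $P^d/N$, and non-closed with probability at most $P^dN^{-\eta}$. For $\mathcal H_{sum}$, both bounds also hold when $x_1$ is fixed.*

*Proof.* Fix a level with prime $p$. For $i\ge2$, the point $x_i$ lies in the affine hull of its predecessors with probability at most $p^{i-2}/N$. Summing over $i$ and the levels gives the first bound.

A new point in the hull has the form $v\cdot\mathbf x$, where $\sum_i v_i=1$ and $v$ has two nonzero entries $a,a'$. Fix all points except the two with these coefficients, and let $z$ be the contribution of the fixed points. With $s=2+P^2\ln(8P)$, Jensen's inequality and Lemma 2 for $\beta=1/2$ give
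$$\Pr[v\cdot\mathbf x\in R_F]=\frac1N\sum_{x'\in R_F}\rho_a(z+a'x')\le N^{-1/(2s)}\le N^{-\eta}.$$
Summing over $v$ and the levels gives the second bound.

Now consider $\mathcal H_{sum}$ with $x_1$ fixed. The only additional combinations to examine are $2x_1+2x_i$ modulo 3. Such a vector either equals $x_1$ or has a coordinate equal to 2. It is therefore never a new model. ∎

Put $\omega(\mathbf x)=M^d\Pr[\mathbf x\subseteq Y]$. Let $\Delta_d$ be the expectation of $\mathbf 1_{\mathbf x\text{ free}}\,|\omega(\mathbf x)-1|$ over a random $d$-tuple.

**Lemma 4.** *For $\mathcal H_{SMT}$, free tuples have $\omega=1$, so $\Delta_d=0$. For $\mathcal H_{sum}$, free tuples have $\omega\le d^{d/2}$, and*
$$\Delta_d\le d^{d/2}\,2^d(\log_2M)/N .$$
*The last bound also holds when $x_1$ is fixed.*

*Proof.* A random affine function over a field takes independent uniform values on affinely independent points. This proves the first claim.

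For $\mathcal H_{sum}$, consider the 0/1 matrix with rows $(1,x_i)$. If $\mathbf x$ is free, some $d\times d$ submatrix has determinant nonzero modulo 3, and hence nonzero over the integers. By Hadamard's inequality, its absolute value is at most $d^{d/2}$. Fix the hash coefficients outside this submatrix. By the Smith normal form, the remaining system has at most $d^{d/2}$ solutions modulo $M$. Thus $\omega\le d^{d/2}$.

If the rows are independent modulo every prime divisor of $M$, the matrix maps onto $\mathbb Z_M^d$, and $\omega=1$. Over any field, an affine space of dimension $i$ contains at most $2^i$ binary vectors. A random tuple is therefore dependent modulo a given prime with probability at most $2^d/N$, even when $x_1$ is fixed. Finally, $M$ has at most $\log_2M$ prime divisors. ∎

In particular, every set $\mathcal T$ of free $d$-tuples satisfies
$$\sum_{\mathbf x\in\mathcal T}\Pr[\mathbf x\subseteq Y]\le\mu^d\min\Big\{\frac{|\mathcal T|}{N^d}+\Delta_d,\ \ d^{d/2}\frac{|\mathcal T|}{N^d}\Big\}.\tag5$$

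The next lemma is needed only for Theorem 3.

**Lemma 5.** *For every integer $g\ge1$ and $0<\beta<1$, there is $D=D(P,g,\beta)$ such that, for all $d\ge1$, a random $d$-tuple satisfies*
$$\Pr\big[|\langle\mathbf x\rangle|>P^{g-1}d+D\big]\le D^dN^{-g(1-\beta)}.$$

*Proof.* Fix a level with prime $p$. Put $s=s(p,\beta/2)$, $\kappa=\beta/(2s)$ and $J=\lceil(g+1)/\kappa\rceil$. Let
$$Q=\{z:\rho_a(z)>N^{-\kappa}\text{ for some }a\ne0\}.$$
By Lemma 2, $|Q|\le pN^\beta$.

Let $K\subseteq\mathbb Z_p^d$ be the linear span of all $u$ with $u\cdot\mathbf x\in Q$. Any $g$ independent linear forms in $\mathbf x$ take prescribed values with probability at most $N^{-g}$, since these values determine $g$ of the points from the rest. Hence
$$\Pr[\dim K\ge g]\le p^{dg}(|Q|/N)^g\le p^{g(d+1)}N^{-g(1-\beta)}.\tag6$$

Consider the vectors $v$ with $\sum_iv_i=1$ and $v\cdot\mathbf x\in R_F$. Call $v$ *explained* if $v=u+ae_i$ for some $u\in K$, scalar $a$ and index $i$. Here $u$ determines $a$, and $u=0$ gives the unit vectors. So at most $(|K|-1)d$ non-unit vectors are explained.

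Suppose that at least $p^J$ vectors are unexplained. We claim that they include a *chain*: vectors $v_0,\dots,v_J$, with distinct indices $i_1,\dots,i_J$, such that for $t\ge1$ the vector $v_t-v_0$ is nonzero at $i_t$ and zero at $i_{t+1},\dots,i_J$. Choose an index $i_J$ on which the vectors are not constant. Keep those with a most frequent value there, which leaves at least $p^{J-1}$, and let $v_J$ be a discarded one. Repeat for $J-1,\dots,1$, and let $v_0$ be a survivor.

Now fix a chain and a model $y$. Let $a_t$ be the entry of $v_t-v_0$ at $i_t$, and put
$$z_t=y+(v_t-v_0-a_te_{i_t})\cdot\mathbf x .$$
Suppose the chain consists of unexplained vectors and $v_0\cdot\mathbf x=y$. Then $z_t=(v_t-a_te_{i_t})\cdot\mathbf x$, so for every $t\ge1$,
$$z_t\notin Q\quad\text{and}\quad z_t+a_tx_{i_t}\in R_F.\tag7$$
Reveal the points with indices outside $\{i_1,\dots,i_J\}$ first, and then $x_{i_1},\dots,x_{i_J}$ in order. The vector $z_t$ is known before $x_{i_t}$ is revealed. So each event (7) has conditional probability at most $N^{-\kappa}$. Summing over chains and $y$, the probability of having $p^J$ unexplained vectors is at most
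$$p^{d(J+1)}d^J\cdot N\cdot N^{-\kappa J}\le p^{d(2J+1)}N^{-g}.\tag8$$

Outside the events in (6) and (8), this level adds at most $(p^{g-1}-1)d+p^J$ points to $\{x_1,\dots,x_d\}$. Summing over the levels proves the lemma. ∎

### Analysis of One Cell

Let $\ell$ be a positive integer or $\infty$. Let $G$ be the event that every set of at most $\ell$ points of $Y$ is free. Write $(z)_r=z(z-1)\cdots(z-r+1)$ and $\tau_d=P^dN^{-\eta}+\Delta_d$.

**Lemma 6.** *For every integer $r$ with $0\le r\le\ell$,*
$$\big|\mathsf E[(Z)_r\mathbf 1_G]-\mu^r\big|\le\xi_r:=2\sum_{0\le u\le\ell}\frac{\mu^{r+u}}{u!}\tau_{r+u}.$$
*For $\mathcal H_{sum}$, $r\ge1$ and $y\in R_F$, we also have*
$$\big|N\,\mathsf E[\mathbf 1_{y\in Y}(Z-1)_{r-1}\mathbf 1_G]-\mu^r\big|\le\xi_r .$$

*Proof.* On $G$, every tuple of $r$ distinct points of $Y$ is free. Therefore
$$\mathsf E[(Z)_r\mathbf 1_G]=\sum_{\mathbf x\text{ free}}\Pr[\mathbf x\subseteq Y]-\sum_{\mathbf x\text{ free}}\Pr[\mathbf x\subseteq Y,\ \neg G].$$
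By Lemma 3, the first sum differs from $\mu^r$ by at most $\mu^r(P^r/N+\Delta_r)\le\mu^r\tau_r$.

Suppose $\mathbf x\subseteq Y$ is free and $G$ fails. Take a non-free subset of $Y$ with at most $\ell$ points. Append those of its points that are not in $\mathbf x$, one at a time, and stop just before freeness is lost. The result is a free, non-closed tuple in $Y$ with some number $u\le\ell$ of appended points. All $u!$ orders of the appended points give such a tuple. By (5) and Lemma 3, the second sum is at most $\sum_{u\le\ell}\mu^{r+u}\tau_{r+u}/u!$.

For the last claim, restrict every sum to tuples with $x_1=y$, and use the versions of Lemmas 3 and 4 with $x_1$ fixed. This divides the main term and each error term by $N$. ∎

Let $\phi$ be a polynomial of degree at most $\ell$ or, if $\ell=\infty$, a bounded function on the nonnegative integers. Let $\|\phi\|$ be the supremum of $|\phi(i)|$ over integers $0\le i\le\ell$. Newton's formula gives $\phi(z)=\sum_{r\le\ell}\phi_r(z)_r/r!$ with $|\phi_r|\le2^r\|\phi\|$. Since $\mathsf E(\Pi)_r=\mu^r$, Lemma 6 yields
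$$\big|\mathsf E[\phi(Z)\mathbf 1_G]-\mathsf E\phi(\Pi)\big|\le\|\phi\|\sum_{r\le\ell}\frac{2^r}{r!}\xi_r .\tag9$$

**Proof of Theorem 1.** Take $\ell=\infty$. By the binomial theorem,
$$\sum_r\frac{2^r}{r!}\xi_r=2\sum_d\frac{(3\mu)^d}{d!}\tau_d .$$
For $\mathcal H_{SMT}$, this equals $\mathcal E$. For $\mathcal H_{sum}$, it is at most $\mathcal E$ by Lemma 4, because $d^d\le e^dd!$ and Cauchy–Schwarz give
$$\sum_d\frac{(6\mu)^dd^{d/2}}{d!}\le\sum_d\frac{(6\sqrt e\,\mu)^d}{\sqrt{d!}}\le\sqrt2\,e^{36e\mu^2}.$$

Apply (9) to the indicator of a set $T$ of integers. We get $\Pr[Z\in T]\ge\Pr[\Pi\in T]-\mathcal E$ for every $T$, which is the first claim.

For the second claim, note that $G$ holds whenever $|Y|=1$. Thus
$$\mathbf 1_{Y=\{y\}}=\sum_{r\ge1}\frac{(-1)^{r-1}}{(r-1)!}\mathbf 1_{y\in Y}(Z-1)_{r-1}\mathbf 1_G .$$
By Lemma 6, $N\Pr[Y=\{y\}]$ differs from $\mu e^{-\mu}$ by at most $\sum_{r\ge1}\xi_r/(r-1)!$. This is at most $\mathcal E$, since $r\le2^r$. ∎

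**Proof of Theorem 2.** Let $\phi(z)=\big((z-\mu)/\sqrt{\ell\mu}\big)^\ell$ and $t=\sqrt{\ell/\mu}\le1$. We have $|y|^\ell\le(\ell/(et))^\ell e^{t|y|}$ and $\mathsf Ee^{\pm t(\Pi-\mu)}\le e^{3\mu t^2/4}$. Hence $\mathsf E\phi(\Pi)\le2e^{-\ell/4}$. Also $\|\phi\|\le(\mu/\ell)^{\ell/2}$.

For $z\ge\ell$, we have $\sum_{i\le\ell}z^i/i!\le(ez/\ell)^\ell$. So for $\mathcal H_{SMT}$,
$$\sum_{r\le\ell}\frac{2^r}{r!}\xi_r\le2(2e^2P^2)^\ell(\mu/\ell)^{2\ell}N^{-\eta}.$$
The probability in the theorem is at most $\mathsf E[\phi(Z)\mathbf 1_G]+\Pr[\neg G]$. Applying (9) to $\phi$ and to the constant 1 bounds it by
$$2e^{-\ell/4}+4(2e^2P^2)^\ell(\mu/\ell)^{5\ell/2}N^{-\eta}.$$
The claim follows from $\ell\ge2$ and $P\ge5$.

For $\mathcal H_{sum}$, we have $\log_2M\le\log_2N\le N^{1-\eta}$. Hence $\tau_d\le(3+3\sqrt\ell)^dN^{-\eta}$ for $d\le2\ell$. The same calculation applies with $3+3\sqrt\ell$ in place of $P$. ∎

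**Proof of Corollary 1.** The bound is trivial if $M<16$. Otherwise, let $N'$ models satisfy the first constraint. By Chebyshev's inequality,
$$|N'/M-\mu|\le\sqrt\mu\,M^{-1/4}\le\mu/2$$
except with probability $M^{-1/2}$. Apply Theorem 1 to these $N'$ models. The distance between two Poisson laws is at most the difference of their means. The total distance is therefore at most
$$M^{-1/2}+\sqrt\mu\,M^{-1/4}+2e^{4.5P\mu}(M/2)^{-\eta}\le e^{5P\mu}M^{-\eta}.\qquad∎$$

### Analysis of the Largest Cell

**Proof of Theorem 3.** Every cell lies in the closure of a maximal free tuple inside it. So for any integer $t'\ge1$, a cell of size at least $t$ contains either a free $t'$-tuple or a shorter free tuple whose closure has at least $t$ points. Let $\pi_d$ be the probability that a random $d$-tuple has $|\langle\mathbf x\rangle|\ge t$. By (5),
$$\Pr[Z_{\max}\ge t]\le\frac{M\mu^{t'}}{t'!}(1+\Delta_{t'})+\sum_{1\le d<t'}T_d,\tag{10}$$
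where
$$T_d=\frac{M\mu^d}{d!}\min\{\pi_d+\Delta_d,\ d^{d/2}\pi_d\}.$$

We only use $d=\lambda\Lambda$ with $\lambda$ bounded. Uniformly in this range, both $d!$ and $d^d$ are $M^{\lambda+o(1)}$, and the $d$-th power of any constant is $M^{o(1)}$. Also $N=M^{1+o(1)}$. Hence $M\mu^d\Delta_d/d!\le M^{-\lambda/2+o(1)}$, and
$$T_d\le M^{o(1)}\min\big\{M^{1-\lambda}\pi_d+M^{-\lambda/2},\ M\pi_d\big\}.\tag{11}$$

*Part (b).* Take $g=\lceil2\gamma+4\rceil$, $\beta=1/2$ and $t'=\lceil g\Lambda\rceil$. Take $B=gP^{g-1}+1$ and $t=\lceil B\Lambda\rceil$. The first term of (10) is at most $M^{-\gamma-2+o(1)}$. By Lemma 5 and (11), each $T_d$ is at most $M^{1-g/2+o(1)}\le M^{-\gamma-1+o(1)}$. There are $O(\Lambda)$ terms, so (b) follows.

*Part (a).* If $t\le(1-\eta/4)\Lambda$, then $M\mu^t/t!\ge1$ and there is nothing to prove. Suppose $(1-\eta/4)\Lambda<t\le2\Lambda$, and take $t'=t$. We use (11) in three ranges.

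- **Case 1: $\lambda\le1/(2P)$.** Apply Lemma 5 with $g=2$ and $\beta=1/4$. Since $Pd+D<t$, we get $T_d\le M^{-1/2+o(1)}$.
- **Case 2: $1/(2P)<\lambda\le1-\eta/2$.** Apply Lemma 5 with $g=1$ and $\beta=1/(4P)$. Since $d+D<t$, we get $T_d\le M^{-1/(4P)+o(1)}$.
- **Case 3: $\lambda>1-\eta/2$.** Since $d<t$, a tuple counted by $\pi_d$ is not closed. Lemma 3 gives $T_d\le M^{-\eta/2+o(1)}$.

Thus $\Pr[Z_{\max}\ge t]\le M\mu^t/t!+M^{-\eta/2+o(1)}$. For $t>2\Lambda$, use this bound at $\lfloor2\Lambda\rfloor$, where its first term is $M^{-1+o(1)}$. ∎

### Analysis of the Algorithms

**Proof of Theorem 4.** The cells of $F_m$ have mean $\mu=N/\tilde N\in[1/2,2]$, so $\mu e^{-\mu}>0.27$. Since $F_m$ has at least $2^m$ models, some $m=O(\log(2/\varepsilon))$ makes $\mathcal E\le\varepsilon/50$.

By Theorem 1, each round succeeds with probability at least $1/4$. Each round makes at most two solver calls. The probabilities of any two models of $F_m$ have ratio at most $(0.27+\mathcal E)/(0.27-\mathcal E)\le1+\varepsilon$. The claim follows because every model of $F$ has $2^m$ extensions. ∎

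**Proof of Theorem 5.** Let $\ell=2\lceil2\ln(4/\delta)\rceil$. Use only two-bit slices, so that $P=5$. Choose the power $M$ of 5 for which $2^m\tilde N/M\in[8\ell/\varepsilon^2,40\ell/\varepsilon^2)$. Then $4\ell/\varepsilon^2\le\mu\le80\ell/\varepsilon^2$. By Theorem 2,
$$\Pr\big[|Z-\mu|\ge\varepsilon\mu/2\big]\le\delta/2+(800/\varepsilon^2)^{3\ell}2^{-\eta m}.$$
This is at most $\delta$ for some $m=O(\ell\log(2/\varepsilon))$. Outside this event, a pivot of $\lceil120\ell/\varepsilon^2\rceil$ reveals the whole cell, and $2^{-m}MZ$ is within a factor $1+\varepsilon$ of $N$. ∎

**Proof of Theorem 6.** For these parameters, $\mathsf{SMTApproxMC}$ uses $\mathrm{pivot}=54$ and starts with the prime $p=65537$. Its core routine draws fresh hash functions with $p,p^2,\dots$ cells for as long as the chosen cell has more than 54 models. If it meets a cell with $1\le Z\le54$, it returns $Z$ times the number of cells. The final answer is the median of the values returned by $\lceil35\log_2(3/\delta)\rceil$ independent runs.

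Let $F$ have $N=\lceil3.4\,p^c\rceil$ models. By Chebyshev's inequality, a run reaches $p^c$ cells with probability at least $1-10^{-4}$. By Theorem 1, as $c\to\infty$, the cell drawn at that point satisfies
$$\Pr[1\le Z\le3]\to e^{-3.4}\Big(3.4+\frac{3.4^2}2+\frac{3.4^3}6\Big)>0.524 .$$
Fix $c$ large. Each run then returns at most $3p^c<N/1.1$ with probability greater than $0.52$. As $\delta\to0$, a majority of the runs do so with probability tending to 1, and the median is then below $N/1.1$. ∎
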